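\documentclass[11pt,onecolumn]{article}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xt}{\widetilde{x}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{One $\ell_1$ reweighting beats $\ell_1$ minimization\\ for every sensing matrix with a spread kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative $\ell_1$ reweighting is used because it recovers sparse signals that $\ell_1$ minimization misses. Proofs that it improves the recovery threshold have relied on Gaussian matrices, whose threshold can be computed. In this letter, we prove the improvement without computing any threshold. We consider an arbitrary fixed matrix whose kernel has proportional dimension and contains no vector concentrated on a small fraction of the coordinates. Restricted isometries of linear order and bounded-degree expanders are examples. For random sparse signals with, \emph{e.g.}, Gaussian non-zero entries, every such matrix has a sharp $\ell_1$ threshold. A single reweighting with the log, $\ell_q$ or minimax concave penalty passes this threshold by a number of non-zeros proportional to the dimension. In the gained region, reweighting is exact without noise and stable with noise, while Lasso has a non-vanishing error for every tuning. For weakly concave penalties the same holds from any starting point, so that no spurious stationary point exists.
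\end{abstract}

\section{Introduction}
The case for iterative $\ell_1$ reweighting (IRL1) is mainly experimental: with the same sensing matrix, it recovers signals with more non-zeros than $\ell_1$ minimization does \cite{cwb,fos}. Convergence analyses, such as the biconvex analysis of Fosson \cite{fos}, do not say whether the algorithm approaches the true signal. This work proves that it does so strictly beyond the point where $\ell_1$ minimization fails, for each matrix in a broad deterministic class.

We first recall the $\ell_1$ phase transition (Section \ref{sub:pt}) and the reweighting method (Section \ref{sub:rw}). We then discuss earlier comparisons of the two (Section \ref{sub:rev}) and describe our results (Section \ref{sub:co}).

\subsection{Compressed sensing and the $\ell_1$ threshold}\label{sub:pt}
Let $y=A\xt+e$, where $A\in\R^{m\times n}$, $m<n$, $\xt$ is sparse and $e$ is noise. Basis Pursuit (BP) minimizes $\|x\|_1$ subject to $Ax=y$, and Lasso minimizes $\frac12\|y-Ax\|_2^2+\lambda\|x\|_1$.

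For Gaussian $A$, BP passes abruptly from success to failure when the fraction of non-zeros crosses the Donoho--Tanner threshold \cite{dt}. The same threshold holds for many matrices with independent entries \cite{ot}. Chen et al.\ \cite{chen} recently extended it, for random supports and signs, to fixed matrices with a sufficiently flat row-space projection. Matrices with sparse rows or correlated columns need not share this threshold, and for a general matrix no formula is available.

\subsection{Reweighting with concave penalties}\label{sub:rw}
Cand\`es, Wakin and Boyd \cite{cwb} proposed to solve BP repeatedly, weighting coordinate $i$ by $1/(|x_i|+\varepsilon)$, where $x$ is the previous solution. More generally, the weights are $g'(|x_i|)$ for a concave penalty $g$.

Fosson \cite{fos} studied the Lasso form of the method with parameters that are constant in time. She identified it with the alternating minimization of a biconvex functional, deduced that the distance between successive iterates vanishes, and proposed a variant based on iterative soft thresholding (IST). Her experiments use signals with Gaussian non-zeros and three penalties. They show a gain over Lasso after at most two reweightings.

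\subsection{Review of the literature and the comparison problem}\label{sub:rev}
Under restricted isometry or restricted eigenvalue conditions, reweighting improves error bounds and removes bias \cite{nee,zha,fxz}, and all stationary points of suitable non-convex functionals are accurate \cite{lw}. These conditions already imply that $\ell_1$ minimization is exact in the absence of noise. They therefore do not show a gain in the threshold.

The closest result is due to Khajehnejad, Xu, Avestimehr and Hassibi \cite{kxah}. They proved that a two-step method, which uses the sparsity level to select two classes of weights, exceeds the Donoho--Tanner threshold. Their matrix is Gaussian, and their amplitude distribution has enough mass near zero. The proof combines the stability of BP near its threshold with the Gaussian formulas for weighted recovery. The log penalty has also been studied by message passing and statistical physics methods, again for Gaussian matrices \cite{mro}.

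The difficulty for other matrices is that the true threshold is unknown, and improving a lower bound on it proves nothing about the comparison. This is pointed out in \cite{kdh} for the related problem of decoding binary LDPC codes: reweighting improves the provable bounds there, but the true thresholds might coincide. We know of no earlier proof of a strict gain for all restricted isometries, or for expander sensing matrices.

\subsection{Contribution}\label{sub:co}
We show that every matrix with a spread kernel has a sharp $\ell_1$ threshold $\rho_A$ (Theorem \ref{th:l1}). Our main result is that Lasso IRL1 succeeds up to $\rho_A+\delta$ after one reweighting, where $\delta>0$ is the same for all matrices in the class and all large dimensions (Theorem \ref{th:main}). The algorithm does not know the sparsity level, and the parameters of the penalty are arbitrary and fixed.

We keep the two-stage plan of \cite{kxah} and replace the Gaussian computations with a geometric fact (Proposition \ref{pr:key}). At the density where BP starts to fail, every kernel vector still has a fixed fraction of its mass outside the support of the signal. Lowering the weights on the support turns this mass into a recovery margin.

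Section \ref{sec:main} states and proves these results. Section \ref{sec:var} treats the IST variant and decreasing $\varepsilon$, and gives two counterexamples that explain our assumptions.

\section{Problem statement and theoretical analysis}\label{sec:main}
We write $v_J$ for the vector that equals $v$ on the index set $J$ and zero elsewhere, and we set $\|x\|_w=\sum_i w_i|x_i|$.

\emph{Matrices.} Let $\psi:\R_+\to\R_+$ be continuous, concave and strictly increasing, with $\psi(0)=0$ and $\psi(1)\ge1$. Let $\beta=\psi^{-1}$ on $(0,1]$, so that $\beta(u)\le u$, and let $\gamma=\beta(1/16)$. We call $A$ \emph{$\psi$-spread} if its kernel $K$ satisfies $\dim K\ge\gamma n$ and
\begin{equation}\label{spread}
\|v_J\|_1\le\psi(|J|/n)\,\|v\|_1\qquad\text{for all } v\in K,\ J\subseteq\{1,\dots,n\}.
\end{equation}
Condition \eqref{spread} is a null space property whose constant tends to zero with the sparsity ratio. Since $\psi$ may be enlarged, the condition on $\dim K$ can be met whenever $m/n$ is bounded away from one. We scale $A$ so that its non-zero singular values are at least $1$. This only fixes the units of $\lambda$ and $e$.

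\emph{Signals.} A \emph{pattern of density $\rho$} is a vector $\xi\in\{0,\pm1\}^n$ with independent entries and $\Prob(\xi_i=1)=\Prob(\xi_i=-1)=\rho/2$. Its support is denoted by $S$. The signal is $\xt_i=a_i\xi_i$, where the amplitudes $a_i>0$ are i.i.d.\ and independent of $\xi$. We assume that $F(u):=\Prob(a_i\le u)>0$ for every $u>0$. This holds for Gaussian non-zeros.

\emph{Penalties.} Let $\omega=g'/g'(0)$. We assume that $\omega:\R_+\to[0,1]$ is non-increasing and $L$-Lipschitz, with $\omega(0)=1$ and $\omega(u)<1$ for $u>0$. The log, $\ell_q$ and minimax concave penalties correspond to
\begin{equation}\label{pen}
\omega(u)=(1+u/\varepsilon)^{-1},\qquad (1+u/\varepsilon)^{q-1},\qquad \max\{1-u/\varepsilon,0\},
\end{equation}
with any $\varepsilon>0$ and $q\in(0,1)$.

We analyze Algorithm \ref{alg}. For $\theta=1$ it is the method of \cite{fos} when $\lambda>0$, and that of \cite{cwb} when $\lambda=0$. For $\theta<1$ it is the same method applied to the less concave penalty $g_\theta(u)=(1-\theta)u+\theta\int_0^u\omega$. The minimizers need not be unique, and our results hold for every choice of them.

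\begin{algorithm}
\caption{Lasso IRL1}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x(0)\in\R^n$, $\lambda\ge0$, $\theta\in(0,1]$
\FOR{$t=0,1,2,\dots$}
\STATE $w_i(t)=1-\theta+\theta\,\omega(|x_i(t)|)$, $i=1,\dots,n$
\STATE If $\lambda>0$, let $x(t+1)$ minimize $\frac12\|y-Ax\|_2^2+\lambda\|x\|_{w(t)}$
\STATE If $\lambda=0$, let $x(t+1)$ minimize $\|x\|_{w(t)}$ subject to $Ax=y$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout, $n\ge n_0$, where $n_0$ depends only on $\psi$ and is given in Proposition \ref{pr:key}. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-Ce^{-cn}$, with $c,C>0$ independent of $A$, $m$, $n$ and $\rho$. The matrix is fixed, and only the signal is random.

\begin{theorem}\label{th:l1}
For every $\psi$-spread $A$ there is $\rho_A\in(0,1)$, depending only on $K$, such that the following hold w.o.p.\ for each $s>0$.
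\begin{itemize}
\item[(i)] If $\rho\le\rho_A-s$, then $\xt$ is the unique solution of BP with $y=A\xt$.
\item[(ii)] If $\rho\ge\rho_A+s$, then every $z$ that has minimal $\ell_1$-norm in $z+K$ satisfies $\|z-\xt\|_1\ge cn$.
\end{itemize}
The constants depend only on $\psi$, $F$ and $s$.
\end{theorem}

Part (ii) applies to all solutions of BP and Lasso, whatever the noise and the value of $\lambda$.

\begin{theorem}\label{th:main}
There is $\theta_0\in(0,1)$, depending only on $\psi$, $F$ and $\omega$, with the following property. Suppose that either
\begin{itemize}
\item[(I)] $\theta=1$ and $x(0)=0$, or
\item[(II)] $0<\theta\le\theta_0$ and $x(0)$ is arbitrary.
\end{itemize}
Then there are $\delta,\lambda_0,C>0$, depending only on $\psi$, $F$, $\omega$ and $\theta$, such that for every $\psi$-spread $A$ we have $\rho_A+\delta<1$, and for every $\rho\le\rho_A+\delta$, w.o.p.,
\begin{equation}\label{bound}
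\|x(t)-\xt\|_1\le C\lambda n\qquad\text{for all } t\ge2.
\end{equation}
The bound holds simultaneously for all $\lambda\in[0,\lambda_0]$, all noise vectors with $\|e\|_2\le\lambda\sqrt n$, and all permitted $x(0)$. In particular, $x(t)=\xt$ for all $t\ge2$ when $\lambda=0$.
\end{theorem}

In case (I), $x(1)$ is the unweighted solution and $x(2)$ is the result of one reweighting. Thus, for $\rho_A+\delta/2\le\rho\le\rho_A+\delta$, one reweighting reduces the error per coordinate from a positive constant to $O(\lambda)$.

Before the proofs, we check \eqref{spread} for three families of matrices.

a) \emph{Restricted isometries.} Suppose that $c_-\|u\|_2\le\|Au\|_2\le c_+\|u\|_2$ for all $k$-sparse $u$, with any $0<c_-\le c_+$. We recall a standard argument \cite{kt,fr}. Split $v\in K$ into blocks $J_0,J_1,\dots$ of size $k$, in order of decreasing magnitude. Then $\sum_{j\ge1}\|v_{J_j}\|_2\le\|v\|_1/\sqrt k$ and $c_-\|v_{J_0}\|_2\le c_+\sum_{j\ge1}\|v_{J_j}\|_2$. By the Cauchy--Schwarz inequality, \eqref{spread} holds with
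$$\psi(s)=(1+c_+/c_-)\sqrt{sn/k}.$$
For $k$ proportional to $n$, this function does not depend on $n$. Examples are Gaussian and Bernoulli matrices with $m$ proportional to $n$, and Gaussian matrices with any well-conditioned row covariance. Moreover, \eqref{spread} survives the addition of arbitrary rows. Hence it holds for any matrix that contains a small fixed fraction of Gaussian rows, with $m$ proportional to $n$.

b) \emph{Expanders.} Let $A$ be binary, with $d$ ones per column and at most $d'$ per row. Suppose that any $r\le k$ columns meet at least $3dr/4$ rows. We use the collision count of \cite{bgi}; see also \cite{gmm}.

Order the columns so that $|v_1|\ge|v_2|\ge\cdots$, where $v\in K$, and put $V(r)=\sum_{i\le r}|v_i|$. Let $4d'r\le k$, and consider the rows met by the first $r$ columns. Let $b_i$ count the ones of column $i$ that lie in these rows and are not the first one of their row. Since $Av=0$, we have $\sum_{i\le r}(d-b_i)|v_i|\le\sum_i b_i|v_i|$. Expansion and the bound on the row weights give $\sum_{i\le j}b_i\le\frac d4\min\{j,4d'r\}$ for every $j$. Summation by parts then yields
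$$dV(r)\le2\sum_i b_i|v_i|\le\tfrac d2V(4d'r).$$
By iteration, \eqref{spread} holds with $\psi(s)=2(sn/k)^{1/\log_2(4d')}$. This does not depend on $n$ when $d'$ is bounded and $k$ is proportional to $n$.

c) \emph{Subsampled transforms.} Select at random a fixed fraction of the rows of a Hadamard or discrete cosine matrix. With high probability, a) applies with $k=n/(\log n)^{O(1)}$ \cite{rv}. Here $\psi$ depends on $n$. The remark at the end of Section \ref{sub:proofs} gives a gain of at least $n/(\log n)^{O(1)}$ non-zeros.

\subsection{Margin perspective}
Let $\Sigma=\{v\in K:\|v\|_1=1\}$. For $\xi\in\{0,\pm1\}^n$ with support $S$, and $w\in[0,1]^n$, define
\begin{gather*}
\varphi_{\xi,w}(v)=\sum_{i\in S}w_i\xi_iv_i+\sum_{i\notin S}w_i|v_i|,\\
Z(\xi,w)=\min_{v\in\Sigma}\varphi_{\xi,w}(v),\qquad Y(S)=\min_{v\in\Sigma}\|v_{S^c}\|_1 .
\end{gather*}
We omit $w$ when all weights equal $1$. The function $\varphi_{\xi,w}$ is the directional derivative of $\|\cdot\|_w$ at $\xt$. Thus $Z$ is the recovery margin, and $Y$ is the margin obtained with weights $0$ on the support and $1$ elsewhere. For a pattern of density $\rho$, let
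$$M(\rho)=\E Z(\xi),\qquad N(\rho)=\E Y(S).$$

We use \eqref{spread} in two ways. First, any $u\in[0,1]^n$ is the average of the indicators of the sets $\{i:u_i>r\}$, $r\in[0,1]$. By Jensen's inequality, $\sum_iu_i|v_i|\le\psi(\|u\|_1/n)$ for $v\in\Sigma$. Therefore
\begin{equation}\label{pert}
|Z(\xi,w)-Z(\xi,w')|\le\min\bigl\{\|w-w'\|_\infty,\ \psi(\|w-w'\|_1/n)\bigr\}.
\end{equation}
Second, let $v\in K$, $\|v\|_1\le1$ and $\zeta\in(0,1]$. Let $v^\zeta$ be obtained by clipping the entries of $v$ at $\pm1/(\beta(\zeta)n)$. At most $\beta(\zeta)n$ entries change, so
\begin{equation}\label{clip}
\|v-v^\zeta\|_1\le\zeta,\qquad \|v^\zeta\|_2^2\le\|v^\zeta\|_\infty\le\frac1{\beta(\zeta)n}.
\end{equation}
Below, $c_0,C_0,c_1,C_1,c_2,C_2$ are positive absolute constants.

\begin{lemma}\label{le:conc}
Let $(P_i,Q_i)$ be independent pairs with $|P_i|+|Q_i|\le1$, and let $X=\min_{v\in\Sigma}\sum_i(P_iv_i+Q_i|v_i|)$. For $\zeta\in(0,1]$,
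$$\Prob(|X-\E X|\ge3\zeta)\le C_0e^{-c_0\zeta^2\beta(\zeta)n},\qquad \E|X-\E X|\le2\zeta+\frac{C_0}{\sqrt{\beta(\zeta)n}}.$$
\end{lemma}
\begin{proof}
Define $X^\zeta$ as $X$, with $v^\zeta$ in place of $v$ inside the sum. Then $|X-X^\zeta|\le\zeta$. Let $v$ be a minimizer for $X^\zeta$. Changing the pairs indexed by any set $J$ increases $X^\zeta$ by at most $\sum_{i\in J}2|v_i^\zeta|$, and $\|2v^\zeta\|_2\le\ell:=2/\sqrt{\beta(\zeta)n}$. For a function of independent variables with this property, Talagrand's convex distance inequality states that a deviation of $r$ from the median has probability at most $4e^{-r^2/(4\ell^2)}$ \cite[Section 4.2]{led}. Integrating this bound shows that the mean absolute deviation from the median is $O(\ell)$. Both claims follow.
\end{proof}

The next lemma trades density for margin. A similar trade is used for linear programming decoding in \cite{bgu}.

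\begin{lemma}\label{le:mono}
If $0\le\rho<\rho+s\le1$, then
$$sN(\rho)\le M(\rho)-M(\rho+s)\le2\psi(s),\qquad 0\le N(\rho)-N(\rho+s)\le\psi(s).$$
\end{lemma}
\begin{proof}
Take $\xi$ of density $\rho$. Replace each zero, independently with probability $s/(1-\rho)$, by a uniform sign. The result $\xi'$ has density $\rho+s$. If $J$ is the set of replaced entries, then $\E|J|=sn$ and
$$\varphi_\xi(v)-\varphi_{\xi'}(v)=\sum_{i\in J}(|v_i|-\xi_i'v_i).$$
On $\Sigma$ this is at most $2\psi(|J|/n)$. Likewise, $0\le Y(S)-Y(S\cup J)\le\psi(|J|/n)$. Jensen's inequality gives the upper bounds.

Now let $v$ minimize $\varphi_\xi$ on $\Sigma$. The displayed sum is then at most $Z(\xi)-Z(\xi')$. Given $\xi$, its mean is $s\|v_{S^c}\|_1/(1-\rho)\ge sY(S)$.
\end{proof}

Thus $M$ is continuous and non-increasing. Also $M(0)=1$, and $M(1)\le0$ because $\Sigma=-\Sigma$. We define
$$\rho_A=\min\{\rho:M(\rho)=0\}.$$
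Lemma \ref{le:mono} gives $1\le2\psi(\rho_A)$, hence $\rho_A\ge\gamma$.

The last lemma is deterministic and converts a margin into an error bound.

\begin{lemma}\label{le:stab}
Let $U\subseteq S$, $\|e\|_2\le\lambda\sqrt n$ and $Z(\xi_U,w(t))\ge\alpha>0$. Then
$$\|x(t+1)-\xt\|_1\le\frac{4\|\xt_{U^c}\|_1+6\lambda n}{\alpha}.$$
\end{lemma}
\begin{proof}
Write $w=w(t)$ and $b=2\|\xt_{U^c}\|_1/n$. The difference $|\xt_i+v_i|-|\xt_i|$ is at least $\xi_iv_i$ for $i\in U$, and at least $|v_i|-2|\xt_i|$ for $i\notin U$. Hence
\begin{equation}\label{sharp}
\|\xt+v\|_w-\|\xt\|_w\ge\alpha\|v\|_1-bn\qquad(v\in K).
\end{equation}
If $\lambda=0$, then $e=0$, and we apply \eqref{sharp} to $v=x(t+1)-\xt$.

If $\lambda>0$, write $x(t+1)-\xt=v+h$ with $v\in K$ and $h\perp K$. Put $R=\|Ah\|_2$, so that $\|h\|_1\le\sqrt nR$. We compare the objective values at $x(t+1)$ and at $\xt$, and use \eqref{sharp}:
$$\tfrac12R^2+\lambda\alpha\|v\|_1\le\lambda bn+\|e\|_2R+\lambda\|h\|_1\le\lambda bn+2\lambda\sqrt nR.$$
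Thus $\frac12(R-2\lambda\sqrt n)^2+\lambda\alpha\|v\|_1\le\lambda(b+2\lambda)n$. It follows that $\alpha\|v\|_1\le(b+2\lambda)n$ and $R\le(4\lambda+b/2)\sqrt n$. Since $\alpha\le1$, the claim follows.
\end{proof}

\subsection{Kernel mass at the $\ell_1$ threshold}
At densities strictly below the threshold, lower bounds on $Y(S)$ can be derived from the success of BP at a larger density; see, \emph{e.g.}, \cite{chen}. We need a bound at the threshold itself. The idea is as follows. If $Y(S)$ were small, a slightly larger set $T$ would nearly support a very large number of distinct kernel vectors. One of them would correlate with the random signs, and $M(\rho_A)$ would be negative.

We use two facts about a vector $\sigma$ of independent uniform signs \cite[Section 5.3]{tal}. The \emph{contraction principle} states that $\E\sup_{v\in B}\langle\sigma,v\rangle$ does not increase when a $1$-Lipschitz function vanishing at $0$ is applied to each entry of each $v\in B$. The \emph{Sudakov minoration for Bernoulli processes} states that, if $u^1,\dots,u^\Pi$ have pairwise $\ell_2$ distances at least $a$ and $\ell_\infty$-norms at most $b$, then
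\begin{equation}\label{sud}
\E\max_j\langle\sigma,u^j\rangle\ge c_2\min\bigl\{a\sqrt{\log\Pi},\ a^2/b\bigr\}.
\end{equation}

\begin{proposition}\label{pr:key}
Let $\tau=c_1\gamma^2$, $\mu=\tau^2/64$ and $n_0=C_1/(\tau^2\beta(\tau/2))$, with $c_1$ small enough and $C_1$ large enough. If $A$ is $\psi$-spread and $n\ge n_0$, then $\rho_A<1-\tau$ and $N(\rho_A)\ge\mu$.
\end{proposition}
\begin{proof}
Let $\tau'=\min\{\tau,1-\rho_A\}$. Draw independently a sign vector $\sigma$ and two sets $T$ and $\Delta$, which contain each index independently with probabilities $\rho_A/(1-\tau')$ and $\tau'$, respectively. Put $S=T\setminus\Delta$. Then $\xi=\sigma_S$ is a pattern of density $\rho_A$. Define
$$B_T(\eta)=\{v\in K:\|v\|_1\le1,\ \|v_{T^c}\|_1\le\eta\},\qquad W(T)=\E_\sigma\max_{v\in B_T(\tau)}\langle\sigma,v\rangle.$$

\emph{Step 1: $W(T)$ is small.} Let $Z_-=\max\{-Z(\xi),0\}$. Since $\E Z(\xi)=0$, Lemma \ref{le:conc} with $\zeta=\tau/2$ gives $\E Z_-=\frac12\E|Z(\xi)|\le\tau$. Let $v=v(T,\sigma)$ maximize $\langle\sigma,v\rangle$ on $B_T(\tau)$. Then
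$$-Z_-\le\varphi_\xi(-v)\le-\langle\sigma,v\rangle+2\|v_{S^c}\|_1\le-\langle\sigma,v\rangle+2\tau+2\|v_\Delta\|_1.$$
As $\Delta$ is independent of $v$, we have $\E\|v_\Delta\|_1\le\tau$. Hence $\E W(T)\le5\tau$, and $W(T)\le10\tau$ with probability at least $1/2$. We fix such a set $T$.

\emph{Step 2: a coarse covering.} Take a maximal family of points of $B_T(\tau)$ with pairwise $\ell_1$ distances greater than $1/4$, and let $\Pi$ be its size. Clip the points with $\zeta=1/16$. By \eqref{clip}, the clipped points have $\ell_\infty$-norms at most $1/(\gamma n)$. Their $\ell_1$ distances exceed $1/8$, so their $\ell_2$ distances exceed $1/(8\sqrt n)$. The contraction principle and \eqref{sud} give
$$10\tau\ge c_2\min\Bigl\{\tfrac18\sqrt{(\log\Pi)/n},\ \gamma/64\Bigr\}.$$
For small $c_1$ we have $10\tau<c_2\gamma/64$, and therefore $\log\Pi\le C_2\tau^2n$. By maximality, $B_T(\tau)$ is covered by $\Pi$ balls of $\ell_1$ radius $1/4$ with centers in $K$.

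Suppose that $\rho_A\ge1-\tau$. Then $T=\{1,\dots,n\}$, and $B_T(\tau)$ is the unit ball of $K$. Comparing volumes gives $\Pi\ge4^{\gamma n}$, which is impossible for small $c_1$. Thus $\rho_A<1-\tau$ and $\tau'=\tau$.

\emph{Step 3: a fine covering.} Let $\eta=\tau^2/16$. Suppose that $V\subseteq B_T(\eta)$ has $\ell_1$ diameter at most $d$, where $d\ge\tau/8$, and let $v^0\in V$. Since $K$ is a linear space and $2\eta/d\le\tau$,
$$(V-v^0)/d\subseteq B_T(\tau).$$
By Step 2, $V$ is a union of $\Pi$ sets of diameter at most $d/2$. We start from $V=B_T(\eta)$ and $d=2$, and repeat this $j=\lceil\log_2(16/\tau)\rceil$ times. This divides $B_T(\eta)$ into at most $\exp(C_2j\tau^2n)$ cells of diameter at most $\tau/8$.

\emph{Step 4: the mass on $\Delta$.} Choose a point $u\in\Sigma$ in each cell that meets $\Sigma$. With $\zeta=1/16$, the sum $\sum_{i\in\Delta}|u_i^\zeta|$ has independent terms in $[0,1/(\gamma n)]$ and mean at least $15\tau/16$. Chernoff's bound gives
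$$\Prob(\|u_\Delta\|_1\le\tau/4)\le\exp(-\tau\gamma n/9).$$
Since $j\tau=O(\sqrt\tau)=O(\sqrt{c_1}\,\gamma)$, we have $C_2j\tau\le\gamma/18$ for small $c_1$. Hence all chosen points satisfy $\|u_\Delta\|_1>\tau/4$, except with probability at most $\exp(-\tau\gamma n/18)\le1/2$.

On this event, every $v\in\Sigma\cap B_T(\eta)$ has $\|v_{S^c}\|_1\ge\|v_\Delta\|_1\ge\tau/8\ge\eta$. Every other $v\in\Sigma$ has $\|v_{S^c}\|_1\ge\|v_{T^c}\|_1>\eta$. Thus $Y(S)\ge\eta$ with total probability at least $1/4$, and $N(\rho_A)\ge\eta/4=\mu$.
\end{proof}

Since $N$ is non-increasing, Lemma \ref{le:mono} now gives
\begin{equation}\label{slope}
M(\rho)\ge\mu s\ \text{ if }\rho\le\rho_A-s,\qquad M(\rho)\le-\mu s\ \text{ if }\rho\ge\rho_A+s.
\end{equation}

\subsection{Proofs of the main results}\label{sub:proofs}
\begin{proof}[Proof of Theorem \ref{th:l1}]
We may assume $s\le1$. Let $\alpha=\mu s/2$. In case (i), \eqref{slope} and Lemma \ref{le:conc} give $Z(\xi)\ge\alpha$ w.o.p. Then $\|\xt+v\|_1\ge\|\xt\|_1+\alpha\|v\|_1$ for all $v\in K$, which proves (i).

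In case (ii), w.o.p.\ there is $v\in\Sigma$ with $\varphi_\xi(v)\le-\alpha$. Let $b=\beta(\alpha/4)$, and choose $u>0$ with $F(u)\le b/4$. W.o.p., at most $bn/2$ amplitudes are less than or equal to $u$. The vector $h=(ubn/2)v$ has at most $bn/2$ entries larger than $u$ in magnitude. Therefore $J=\{i\in S:|h_i|>a_i\}$ has at most $bn$ elements, and
$$\|\xt+h\|_1-\|\xt\|_1\le\varphi_\xi(h)+2\|h_J\|_1\le-\tfrac\alpha2\|h\|_1.$$
If $z$ has minimal $\ell_1$-norm in $z+K$, then
$$0\le\|z+h\|_1-\|z\|_1\le-\tfrac\alpha2\|h\|_1+2\|z-\xt\|_1.$$
Hence $\|z-\xt\|_1\ge\alpha ubn/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Choose $u_0>0$ with $F(u_0)\le\beta(\mu/4)$, and define in order
\begin{gather*}
\kappa=\frac{1-\omega(u_0)}2,\qquad \alpha_0=\frac{\kappa\mu}8,\qquad r=\frac{\beta(\alpha_0)}L,\qquad u_1=\frac{\mu\gamma r}{128},\\
p=F(u_1),\qquad \delta_1=\frac{\gamma p}2,\qquad \theta_0=\frac{\mu\delta_1}4 .
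\end{gather*}
All these numbers are positive and independent of $\theta$. Finally, let
$$\delta=\min\{\delta_1,\ \beta(\theta\alpha_0/8)\},\qquad \lambda_0=\frac r{12}\min\{\theta_0,\ \theta\alpha_0\}.$$
Since $\delta\le\mu\le\tau$, we have $\rho_A+\delta<1$. Let $\rho\le\rho_A+\delta$. Lemma \ref{le:mono} and Proposition \ref{pr:key} give
\begin{equation}\label{near}
M(\rho)\ge-2\psi(\delta),\qquad N(\rho)\ge\mu-\psi(\delta),\qquad\text{where }\psi(\delta)\le\theta\alpha_0/8.
\end{equation}

\emph{Step 1: the first iterate is within $rn$ of the signal.} Let $U=\{i\in S:a_i>u_1\}$. Then $\xi_U$ is a pattern of density
$$\rho(1-p)\le\rho_A+\delta_1-\gamma p=\rho_A-\delta_1.$$
By \eqref{slope} and Lemma \ref{le:conc}, w.o.p.\ $Z(\xi_U)\ge\mu\delta_1/2=2\theta_0$. By Chernoff's bound, w.o.p.\ at most $2pn$ amplitudes are less than or equal to $u_1$, so that $\|\xt_{U^c}\|_1\le2pu_1n$.

In both cases (I) and (II), $w(0)\in[1-\theta_0,1]^n$. Thus \eqref{pert} gives $Z(\xi_U,w(0))\ge\theta_0$. By Lemma \ref{le:stab},
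\begin{equation}\label{first}
\frac{\|x(1)-\xt\|_1}n\le\frac{8pu_1+6\lambda}{\theta_0}=\frac{64u_1}{\mu\gamma}+\frac{6\lambda}{\theta_0}\le r.
\end{equation}

\emph{Step 2: the weights of the true signal have a positive margin.} Let $w_i^*=\omega(|\xt_i|)$. Let $\bar w_i=\min\{w_i^*,1-\kappa\}$ on $S$, and $\bar w_i=1$ elsewhere. The entries of $w^*-\bar w$ lie in $[0,\kappa]$ and vanish when $a_i>u_0$. By \eqref{spread} and Jensen's inequality,
$$\E Z(\xi,w^*)\ge\E Z(\xi,\bar w)-\kappa\psi(F(u_0))\ge\E Z(\xi,\bar w)-\kappa\mu/4.$$

Given $\xt$, draw independent signs $\chi_i$, $i\in S$, with means $\bar w_i/(1-\kappa)$. Let $\xi_i'=\chi_i\xi_i$ on $S$ and $\xi_i'=0$ elsewhere. The signs of $\xi$ are uniform and independent of the amplitudes and of $\chi$, given $S$. Hence $\xi'$ is again a pattern of density $\rho$. For every $v$,
$$\varphi_{\xi,\bar w}(v)=(1-\kappa)\,\E_\chi\varphi_{\xi'}(v)+\kappa\|v_{S^c}\|_1.$$
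We minimize over $\Sigma$ and take expectations, which gives $\E Z(\xi,\bar w)\ge(1-\kappa)M(\rho)+\kappa N(\rho)$. By \eqref{near},
$$\E Z(\xi,w^*)\ge\tfrac34\kappa\mu-2\psi(\delta)\ge5\alpha_0,\qquad \E Z(\xi)\ge-\theta\alpha_0/4.$$
Each $w_i^*$ depends only on $\xt_i$, so Lemma \ref{le:conc} applies. W.o.p.,
\begin{equation}\label{ideal}
Z(\xi,w^*)\ge2\alpha_0,\qquad Z(\xi)\ge-\theta\alpha_0/2.
\end{equation}

\emph{Step 3: the actual weights keep a positive margin.} The events in Steps 1 and 2 depend only on $\xt$, and the rest of the argument is deterministic. Suppose that $\|x(t)-\xt\|_1\le rn$, and let $w_i'=\omega(|x_i(t)|)$. Then $\|w'-w^*\|_1\le Lrn=\beta(\alpha_0)n$. By \eqref{pert} and \eqref{ideal}, $Z(\xi,w')\ge\alpha_0$. Since $\varphi_{\xi,w}$ is linear in $w$,
$$Z(\xi,w(t))\ge(1-\theta)Z(\xi)+\theta Z(\xi,w')\ge\theta\alpha_0/2.$$
Lemma \ref{le:stab} with $U=S$ gives
$$\|x(t+1)-\xt\|_1\le\frac{12\lambda n}{\theta\alpha_0}\le rn.$$
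Starting from \eqref{first}, induction proves \eqref{bound} with $C=12/(\theta\alpha_0)$.
\end{proof}

\emph{Remark (dependence on $\psi$).} Let $\psi(s)=D\sqrt s$ with $D\ge2$, let the non-zeros be standard Gaussian, and take $\theta=1$ and a fixed penalty from \eqref{pen}. Then $\beta(u)=u^2/D^2$, and both $F(u)$ and $1-\omega(u)$ are of order $u$ on $(0,1]$. We may take $u_0=\beta(\mu/4)$ above, and $s=\delta/2$, $u=b/4$ in the proof of Theorem \ref{th:l1}. The explicit choices then show that $\delta$, $\lambda_0$, $1/n_0$ and the exponential rates are all at least $D^{-O(1)}$, while the prefactors of the probability bounds are absolute. In example c), $D=(\log n)^{O(1)}$. Hence there is an interval of densities of length at least $(\log n)^{-O(1)}$ on which BP fails and one reweighting succeeds, with probability tending to one.

\section{Variants and limits}\label{sec:var}
\subsection{Stationary points and the IST variant}
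For $\lambda>0$, consider
$$\mathcal G(x)=\tfrac12\|y-Ax\|_2^2+\lambda\sum_ig_\theta(|x_i|).$$
A point $z$ is stationary for $\mathcal G$ exactly when it solves the weighted Lasso with its own weights $g_\theta'(|z_i|)$. These points correspond to the partial optima in the biconvex formulation of \cite{fos}. Up to a rescaling of $\lambda$, the IST variant of \cite{fos} keeps the weights of Algorithm \ref{alg} and uses the update
\begin{equation}\label{ist}
x(t+1)=\mathbb S_{\lambda w(t)/H}\bigl[x(t)+A^T(y-Ax(t))/H\bigr],\qquad H>\|A\|_2^2,
\end{equation}
where $\mathbb S$ is componentwise soft thresholding.

\begin{corollary}
In case (II) of Theorem \ref{th:main}, on the same event, the following hold for $0<\lambda\le\lambda_0$ and $\|e\|_2\le\lambda\sqrt n$. Every stationary point $z$ of $\mathcal G$ satisfies $\|z-\xt\|_1\le C\lambda n$. Every sequence generated by \eqref{ist} satisfies $\limsup_t\|x(t)-\xt\|_1\le C\lambda n$.
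\end{corollary}
\begin{proof}
If $z$ is stationary, the constant sequence $z$ is a run of Algorithm \ref{alg}, so \eqref{bound} applies.

The update \eqref{ist} minimizes the function obtained from $\mathcal G$ by linearizing the quadratic term at $x(t)$, replacing each $g_\theta$ by its tangent at $|x_i(t)|$, and adding $\frac H2\|x-x(t)\|_2^2$. By concavity of $g_\theta$,
$$\mathcal G(x(t+1))\le\mathcal G(x(t))-\tfrac12(H-\|A\|_2^2)\|x(t+1)-x(t)\|_2^2.$$
Since $g_\theta(u)\ge(1-\theta)u$, the sequence is bounded and its steps tend to zero. The update map is continuous, so every accumulation point is a fixed point of \eqref{ist}. Such a point is stationary for $\mathcal G$.
\end{proof}

\subsection{Decreasing $\varepsilon$ and the known-support limit}
The constant $\delta$ of Theorem \ref{th:main} is small. We now show that the gain can be as large as the matrix permits when the amplitudes span many scales. Recovery of strongly decaying signals from their large entries downwards is a known idea; see \cite{xkah} for a Gaussian result of this kind.

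The benchmark is a decoder that knows $S$ and guarantees an $\ell_1$ error of at most $C\|x_{S^c}\|_1$ for every signal $x$. Such a decoder returns $0$ when $y=0$. Applying its guarantee to $x\in\Sigma$ gives $Y(S)\ge1/C$. Thus, even with known support, stable recovery requires $N(\rho)$ to be bounded away from zero. The next proposition requires nothing more of $\rho$.

\begin{proposition}\label{pr:range}
Let $\nu\in(0,1]$, $b=\beta(\nu/4)$ and $j=\lceil\log_2(128/(\nu b))\rceil$. Suppose that $A$ is $\psi$-spread, $N(\rho)\ge\nu$, and $F(2u)-F(u)\le b/(8j)$ for all $u>0$. Run Algorithm \ref{alg} with $\lambda=0$, $e=0$, $x(0)=0$ and weights
$$w_i(t)=\frac{\varepsilon_t}{\varepsilon_t+|x_i(t)|},\qquad\varepsilon_t=2^{-t}\varepsilon_0,\qquad\varepsilon_0>\frac{4\|\xt\|_1}{bn}.$$
Then w.o.p.\ $x(t)=\xt$ for all large $t$.
\end{proposition}
The condition on $F$ holds, for instance, for log-normal amplitudes with a large enough variance.
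\begin{proof}
Let $R=2^j$. By Lemma \ref{le:conc}, w.o.p.\ $Y(S)\ge\nu/2$. Each interval $(u/R,Ru]$ has probability at most $b/4$ under $F$. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.o.p.\ every such interval contains at most $bn/2$ amplitudes.

We prove by induction that $\|x(t)-\xt\|_1\le b\varepsilon_tn/4$. This holds for $t=0$. Let $U=\{i:|\xt_i|>\varepsilon_t/R\}$, and let $w^\circ$ be the indicator of $U^c$. The function $u\mapsto\varepsilon_t/(\varepsilon_t+u)$ is $(1/\varepsilon_t)$-Lipschitz. It is within $1/R$ of $1$ for $u\le\varepsilon_t/R$, and within $1/R$ of $0$ for $u>R\varepsilon_t$. Hence
$$\|w(t)-w^\circ\|_1\le bn/4+n/R+bn/2\le bn.$$
Since $Z(\xi_U,w^\circ)=Y(U)\ge Y(S)$, \eqref{pert} gives $Z(\xi_U,w(t))\ge\nu/4$. By Lemma \ref{le:stab},
$$\|x(t+1)-\xt\|_1\le\frac{16\|\xt_{U^c}\|_1}\nu\le\frac{16\varepsilon_tn}{\nu R}\le\frac{b\varepsilon_{t+1}n}4.$$
This completes the induction. For large $t$ we have $U=S$, and the first inequality gives $x(t+1)=\xt$.
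\end{proof}

\subsection{Two counterexamples}
In both examples $\lambda=0$, $\theta=1$ and $x(0)=0$.

\emph{The ordinary null space property cannot replace \eqref{spread}.} Let $K$ be spanned by $v=(1,\frac2{n-1},\dots,\frac2{n-1})$. Any $n/4$ entries carry less than half of $\|v\|_1$, so BP recovers all signals with at most $n/4$ non-zeros. For fixed $\rho<1/2$, the law of large numbers gives $\varphi_\xi(\pm v)\ge-1+2(1-\rho)-o(1)>0$. Thus BP succeeds with probability tending to one.

Now fix $\rho>1/2$, condition on $\xt_1\ne0$, and put $z=\xt-\xt_1v$. Then $z_1=0$. If $w_1=1$, the point $z$ is the unique minimizer of $\|\cdot\|_w$ on $\xt+K$ as soon as
$$\Bigl|\sum_{i\ge2}w_iv_i\operatorname{sign}(z_i)\Bigr|<1.$$
Both for $w_i=1$ and for $w_i=\omega(|z_i|)$, the left side tends in probability to $2(1-\rho)<1$. Hence $x(t)=z\ne\xt$ for all $t\ge1$, with conditional probability tending to one. Reweighting does not move the threshold. A block-diagonal sum with a Gaussian matrix whose threshold exceeds $1/2$ gives the same behavior with $m/n$ bounded away from one.

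\emph{One reweighting never helps in the worst case.} Let $A$ be any matrix, and let $S$ be a set such that $\|v_{S^c}\|_1<\|v_S\|_1$ for some $v\in K$. Choose $v\in K$ to minimize $\eta=\|v_{S^c}\|_1/\|v_S\|_1<1$, and let $\xt=v_S$. Every $z\in\xt+K$ satisfies
$$\|z\|_1\ge\|z_S\|_1+\eta\|\xt-z_S\|_1\ge\eta\|\xt\|_1+(1-\eta)\|z_S\|_1.$$
The feasible point $-v_{S^c}$ has norm $\eta\|\xt\|_1$. Therefore $x(1)$ vanishes on $S$, and $w_i(1)=1$ on $S$. With these weights, $-v_{S^c}$ is still strictly cheaper than $\xt$, so $x(2)\ne\xt$. The gain in Theorem \ref{th:main} is thus necessarily a statement about typical signals.

\section{Conclusions}
For every sensing matrix with a spread kernel, we have shown that one $\ell_1$ reweighting recovers random sparse signals strictly beyond the $\ell_1$ threshold of that same matrix. The result covers the usual concave penalties with fixed parameters and is stable under noise. For weakly concave penalties it extends to all stationary points and to the IST variant.

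The gain that we prove is uniform over the class, but it is far smaller than the gain seen in experiments. Our argument also leaves two cases open: amplitudes bounded away from zero, and a gain proportional to $n$ for subsampled Fourier-type matrices.

\end{document}
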